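# Online PCA in Random Order: One Extra Dimension Reduces the Regret from $n^{2/3}$ to $\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online Principal Component Analysis (PCA), vectors $x_1,\dots,x_n\in\mathbb R^d$ arrive in sequence and each is mapped irrevocably to a vector $y_t\in\mathbb R^\ell$. The cost is $\mathrm{ALG}=\min_\Phi\|X-\Phi Y\|_F^2$, where $\Phi$ is an isometry. The regret is $\mathrm{ALG}-\mathrm{OPT}_k$, where $\mathrm{OPT}_k$ is the cost of offline PCA in dimension $k$.

We determine the minimax expected regret for vectors of norm at most one that are i.i.d. or arrive in random order. For $k\le\ell\le2k$, unrestricted $d$, and a known length $n$ that is at least a large constant times $k$, it is
$$\Theta\Big(\frac{k}{\varepsilon^2}\log\frac{2n\varepsilon^3}{k}\Big),\qquad \varepsilon=\max\Big\{\frac{\ell-k}{k},\Big(\frac kn\Big)^{1/3}\Big\}.$$
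Thus the regret is $\Theta(k^{1/3}n^{2/3})$ for $\ell=k$, and $\Theta(k^3\log(2n/k^4))$ for $\ell=k+1$ and $n\ge k^4$. Our algorithm is deterministic. The lower bounds hold even for randomized algorithms and arbitrary linear reconstruction.

## 1 Introduction

PCA replaces high dimensional data by low dimensional data with nearly the same geometry. Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, and let $\mathcal O_{d,k}$ be the set of $d\times k$ matrices with orthonormal columns. The smallest reconstruction error in dimension $k$ is
$$\mathrm{OPT}_k=\min_{Y\in\mathbb R^{k\times n}}\ \min_{\Phi\in\mathcal O_{d,k}}\|X-\Phi Y\|_F^2=\sum_{i>k}\lambda_i(XX^T),$$
where $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. The optimal $Y$ depends on all of $X$. We ask how much is lost when its columns must be produced as the data arrives.

### 1.1 Online PCA

Boutsidis, Garber, Karnin and Liberty [1] introduced the following model. On receiving $x_t$, the algorithm outputs $y_t\in\mathbb R^\ell$, where $k\le\ell\le d$, and it may never revise this output. It pays
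$$\mathrm{ALG}=\min_{\Phi\in\mathcal O_{d,\ell}}\|X-\Phi Y\|_F^2 .$$
One isometry must serve the entire stream, so early and late outputs have to share a coordinate system.

We assume $\|x_t\|_2\le1$ and call $\mathrm{ALG}-\mathrm{OPT}_k$ the *regret*. A stream is in *random order* if it is a uniformly random permutation of $n$ arbitrary vectors. Upper bounds for such streams also hold for i.i.d. streams, by conditioning on the multiset of samples. Three lines of work are relevant.

#### 1.1.1 Adversarial order

The first algorithm of [1] has regret $O(\sqrt{k/\ell})\|X\|_F^2$, provided $\|X\|_F$ is known and no column is too heavy. Karnin and Liberty [2] bound the spectral error under linear reconstruction. Bhaskara et al. [3] and Braverman et al. [4] obtain error $(1+\delta)\mathrm{OPT}_k$ in dimension $O(k\delta^{-2}\log^4(n\kappa))$, where $\kappa$ is a condition number of the stream. None of these guarantees gives regret $o(n)$ in a fixed target dimension.

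#### 1.1.2 Regret minimization

In the model of Warmuth and Kuzmin [5], the learner picks a new rank $k$ projection before each vector. The optimal regret there is $\Theta(\sqrt{kn})$ for $d\ge2k$ [6]. Dong and Yoshida [7] study changing projections in random order, and Woodruff and Zhou [8] limit how far the projections move. These models do not ask for one embedding of all the points.

#### 1.1.3 Stochastic setting

For i.i.d. data, [1, Section 1.1.3] describes an explore-then-commit scheme with $\ell=k$. It outputs zero for $m$ rounds and then projects onto the estimated principal subspace. With exact empirical PCA, a routine variance calculation bounds its expected regret by $m+n\sqrt{2k/m}$. The best $m$ gives $O(k^{1/3}n^{2/3})$. We know of no earlier lower bound matching this rate, nor of a better upper bound for any fixed $\ell$.

### 1.2 Our contributions

Throughout, let
$$s=\ell-k,\qquad \varepsilon=\max\{s/k,\ (k/n)^{1/3}\},\qquad L=\log_2(2n\varepsilon^3/k)\ge1 .$$
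Suppose $k\le\ell\le2k$, $d$ is unrestricted, and $n\ge c_0k$ is known, where $c_0$ is an absolute constant. Theorems 1 and 12 show that the minimax expected regret is $\Theta(kL/\varepsilon^2)$, both for i.i.d. streams and in random order.

| Range | Minimax regret |
|---|---|
| $ns^3\le k^4$ (including $\ell=k$) | $\Theta(k^{1/3}n^{2/3})$ |
| $ns^3\ge k^4$ | $\Theta\big((k^3/s^2)\log(2ns^3/k^4)\big)$ |

This has three consequences. I) For $\ell=k$ the explore-then-commit rate cannot be improved. A single embedding is therefore polynomially more costly than a sequence of projections. II) One extra coordinate makes the regret logarithmic in $n$, with no assumption on eigenvalue gaps. III) For fixed $k$, no fixed number of extra coordinates removes the logarithm (Lemma 15).

The upper bound also commits to a subspace, but at a data dependent time, and it embeds the points that precede this time almost correctly. The main difficulty is that these points must be expressed in a basis that has not yet been chosen.

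Section 2 gives the algorithm, Section 3 analyzes it, and Section 4 proves the lower bounds. We have not optimized constants.

## 2 Online PCA algorithm

The algorithm has one parameter, a threshold $\theta\ge1$. It applies to symmetric matrices the function
$$f(\lambda)=\begin{cases}0&\lambda\le\theta,\\ (1-\theta^2/\lambda^2)^2&\lambda>\theta.\end{cases}$$
We write $X_t$ and $Y_t$ for the first $t$ inputs and outputs, and $C_t=X_tX_t^T$. If $d=\ell$ we set $\lambda_{\ell+1}=0$. The procedure Match is defined in Lemma 4.

**Algorithm 1** Online PCA for streams in random order

1. Set $E=0^{d\times d}$, $B=\hat B=0^{d\times\ell}$ and $Z=0^{\ell\times\ell}$.
2. For $t=1,2,\dots,n$, as long as $\lambda_{\ell+1}(C_t)<\theta$:
   - Set $\hat x_t=f(C_t)x_t$ and $G=[B,x_t]$.
   - Let $w$ be a unit eigenvector of $G^T(\theta I-E)^{-1}G$ with smallest eigenvalue.
   - Choose $Q\in\mathbb R^{(\ell+1)\times\ell}$ so that $[Q,w]$ is orthogonal.
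   - **Yield** $y_t=\mathrm{Match}(\hat B,Z,\hat x_t,w)$.
   - Update $E\leftarrow E+Gww^TG^T$, $B\leftarrow GQ$, $\hat B\leftarrow[\hat B,\hat x_t]Q$ and $Z\leftarrow[Z,y_t]Q$.
3. Let $\tau$ be the number of completed rounds. Let $U\in\mathcal O_{d,\ell}$ hold top eigenvectors of $C_\tau$, chosen as a function of $C_\tau$. Let $O\in\mathcal O_{\ell,\ell}$ minimize $\|U^TX_\tau-OY_\tau\|_F$.
4. For $t=\tau+1,\dots,n$, **yield** $y_t=O^TU^Tx_t$.

The matrices $B$, $\hat B$ and $Z$ are sketches of the inputs, the filtered inputs and the outputs. Each round appends a column to every sketch and then discards the same combination $w$ of columns from all three. The output $y_t$ is chosen so that $Z$ and $\hat B$ remain isometric. Step 3 needs only $C_\tau$ and $X_\tau Y_\tau^T$, so the algorithm stores $O(d^2)$ numbers.

**Theorem 1.** *Let $k\le\ell\le\min\{2k,d\}$ and $n\ge k$. Run Algorithm 1 with $\theta=144^2L/\varepsilon^2$ on $n$ vectors of norm at most one in random order. Then*
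$$\mathbb E\,(\mathrm{ALG}-\mathrm{OPT}_k)_+=O(kL/\varepsilon^2).$$

Lemma 2 splits the regret into the error of the first $\tau$ outputs and the loss from committing to $U$. Lemma 6 reduces the first part to the error of the filter, and Lemma 8 bounds that error by $O(\ell\theta+\ell\log(1+n/\ell))$. Lemma 11 bounds the second part. There, the variance captured by the $s$ extra coordinates offsets the error in estimating the subspace.

## 3 Proofs of main lemmas

Let $\Pi=UU^T$ and $\Pi^\perp=I-\Pi$. Let $\Pi_*$ project onto $k$ top eigenvectors of $C_n$, and put
$$\Gamma=\operatorname{tr}\big((\Pi_*-\Pi)C_n\big),\qquad \hat X=[\hat x_1,\dots,\hat x_\tau].$$
For a symmetric matrix $A$, we write $A_+$ for its positive part and $|A|$ for its absolute value.

**Lemma 2.** $\mathrm{ALG}-\mathrm{OPT}_k\le\Gamma+\|U^TX_\tau-OY_\tau\|_F^2$.

*Proof.* The isometry $UO$ has error $\|\Pi^\perp X\|_F^2+\|U^TX-OY\|_F^2$. The first term equals $\mathrm{OPT}_k+\Gamma$. In the second, every column after time $\tau$ is zero. □

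The next lemma shows that Step 2 is well defined. Using the inertia of $C_t-\theta I$ to control a spectral error goes back to van der Veen [9].

**Lemma 3.** *After every round $t\le\tau$ we have $C_t=BB^T+E$ and $E\prec\theta I$.*

*Proof.* The identity is preserved because $QQ^T+ww^T=I$. Suppose $R=\theta I-E\succ0$ before round $t$. The matrix $GG^T-R=C_t-\theta I$ has at most $\ell$ nonnegative eigenvalues. By Sylvester's law of inertia, $R^{-1/2}GG^TR^{-1/2}$ has at most $\ell$ eigenvalues that are at least one. The same holds for $G^TR^{-1}G$, which has order $\ell+1$. Hence $(Gw)^TR^{-1}(Gw)<1$, which means $Gww^TG^T\prec R$. □

**Lemma 4** (Match). *Suppose $Z^TZ=\hat B^T\hat B$ and $[Q,w]$ is orthogonal. For every $\hat x\in\mathbb R^d$ there is $y\in\mathbb R^\ell$ with $\|y\|_2\le\|\hat x\|_2$ such that $[Z,y]Q$ and $[\hat B,\hat x]Q$ have the same Gram matrix.*

*Proof.* Write $\hat B=\Phi Z$ with $\Phi\in\mathcal O_{d,\ell}$, and let $a=\Phi^T\hat x$. Write $w=(w',\omega)$ with $w'\in\mathbb R^\ell$. Changing the sign of $w$ if needed, assume $\omega\ge0$.

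The system $Z^Tb=\gamma w'$ has $\ell$ equations in $\ell+1$ unknowns. It therefore has a nonzero solution $(b,\gamma)$ with $\gamma\ge0$. Consider
$$\varphi(c)=\|\hat x\|_2^2-\|a-cb\|_2^2-2c\gamma\omega .$$
We have $\varphi(0)\ge0$. Also $\varphi(c)\to-\infty$ as $c\to\infty$. This is clear if $b\ne0$, and if $b=0$ then $\gamma>0$, $w'=0$ and $\omega=1$.

Take a root $c\ge0$ and set $y=a-cb$. Then $\|\hat x\|_2^2-\|y\|_2^2=2c\gamma\omega\ge0$, and
$$[\hat B,\hat x]^T[\hat B,\hat x]-[Z,y]^T[Z,y]=c\gamma\,(we_{\ell+1}^T+e_{\ell+1}w^T).$$
Since $Q^Tw=0$, this difference vanishes when multiplied by $Q^T$ on the left and $Q$ on the right. □

**Observation 5.** Appending the columns of a stream $V$ and applying $[Q,w]$ in each round multiplies $[0,V]$ on the right by an orthogonal matrix of order $\ell+\tau$. That matrix is the same for all three streams. Deleting its first $\ell$ rows gives matrices $K$ and $J$ with $KK^T+JJ^T=I_\tau$, such that $VK$ is the final sketch and $VJ$ holds the discarded columns. At time $\tau$,
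$$E=X_\tau JJ^TX_\tau^T,\qquad\hat B=\hat XK,\qquad Z=Y_\tau K .$$

**Lemma 6.** $\|U^TX_\tau-OY_\tau\|_F^2\le8\ell\theta+3\|\hat X-\Pi X_\tau\|_F^2$.

*Proof.* Let $S=U^TX_\tau$ and $\zeta=\|\hat X-US\|_F$. By Lemma 3, $\|SJ\|_F^2=\operatorname{tr}(U^TEU)\le\ell\theta$. By Lemma 4, $\|Y_\tau\|_F\le\|\hat X\|_F$ and $\|Y_\tau K\|_F=\|\hat XK\|_F$. Therefore
$$\|Y_\tau J\|_F\le\|\hat XJ\|_F\le\sqrt{\ell\theta}+\zeta .$$
Lemma 4 also gives $\hat XK=\Phi Y_\tau K$ for an isometry $\Phi$. So $\|USK-\Phi Y_\tau K\|_F\le\zeta$.

Expand the square of this norm. The cross term is linear in the contraction $U^T\Phi$, and a linear function on $\ell\times\ell$ contractions attains its maximum at an orthogonal matrix. Hence some orthogonal $O'$ satisfies $\|(S-O'Y_\tau)K\|_F\le\zeta$. By Observation 5,
$$\|S-O'Y_\tau\|_F^2\le\zeta^2+(2\sqrt{\ell\theta}+\zeta)^2\le8\ell\theta+3\zeta^2 .$$
The minimizer $O$ does at least as well. □

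We turn to the filter. Let $W_t=f(C_t)$ and $\sigma_t=x_t^T(W_t-W_{t-1})x_t$. For $t\le\tau$ we have $0\preceq W_t\preceq I$ and $\operatorname{rank}W_t\le\ell$.

**Lemma 7.** $\|W_t-W_{t-1}\|_F^2\le\sigma_t$ *and* $\sum_{t\le\tau}\sigma_t\le4\ell\ln(1+n/\ell)$.

*Proof.* The function $f$ is continuously differentiable. For $\lambda>\theta$ and $v=\theta^2/\lambda^2$, we have $f'(\lambda)=4v(1-v)/\lambda\le1/\lambda$. So $f$ is nondecreasing and 1-Lipschitz, and
$$(f(\alpha)-f(\beta))^2\le(f(\alpha)-f(\beta))(\alpha-\beta).$$
Sum this over the eigenvalues $\alpha$ of $C_t$ and $\beta$ of $C_{t-1}$, weighted by the squared inner products of their eigenvectors. The result is the first claim.

Let $f[\alpha,\beta]$ be the divided difference of $f$, and let $g(\alpha)=\max_{0\le\beta\le\alpha}f[\alpha,\beta]$. The function $g$ is continuous and vanishes on $[0,\theta]$. Moreover $g(\alpha)\le2/\alpha$: use the bound on $f'$ when $\beta\ge\alpha/2$, and $0\le f\le1$ otherwise. Thus $\bar g(\lambda)=\int_0^\lambda g$ vanishes on $[0,\theta]$ and is at most $2\ln(1+\lambda)$.

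Let $A_r=C_{t-1}+rx_tx_t^T$, and let $\xi_i$ be the coordinates of $x_t$ in an eigenbasis of $A_r$. By the Daleckii–Krein formula [10, Theorem V.3.3] and $\sum_i\xi_i^2\le1$,
$$\frac{d}{dr}x_t^Tf(A_r)x_t=\sum_{i,j}f[\lambda_i,\lambda_j]\xi_i^2\xi_j^2\le2\sum_ig(\lambda_i)\xi_i^2=2\frac d{dr}\operatorname{tr}\bar g(A_r).$$
Integrating over $r\in[0,1]$ and summing over $t$ gives
$$\sum_{t\le\tau}\sigma_t\le2\operatorname{tr}\bar g(C_\tau)\le4\sum_{i\le\ell}\ln(1+\lambda_i(C_\tau)).$$
Concavity and $\operatorname{tr}C_\tau\le n$ finish the proof. □

**Lemma 8.** $\mathbb E\|\hat X-\Pi X_\tau\|_F^2\le14\ell\theta+16\ell\ln(1+n/\ell)$.

*Proof.* The event $\tau=m$ depends only on the set of the first $m$ vectors and on $x_{m+1}$. Condition on $\tau=m$ and on that set. Then $\Pi$ is fixed, and the first $m$ vectors are still in uniformly random order.

Set $\bar W_t=W_{t-1}$ for $t\le m/2$, and $\bar W_t=W_t$ for $t>m/2$. Since $\bar W_t^2\preceq\bar W_t$,
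$$\|\bar W_tx_t-\Pi x_t\|_2^2\le x_t^T(\Pi-\bar W_t)x_t+2x_t^T\bar W_t\Pi^\perp x_t. \tag{1}$$

We bound the first term by a be-the-leader argument [11]. The function $F(\lambda)=\int_0^\lambda f$ is convex and nonnegative. Since $1-f(\lambda)\le\min\{1,2\theta^2/\lambda^2\}$, we have $F(\lambda)\ge\lambda-3\theta$. Convexity of $\operatorname{tr}F$ gives
$$\sum_{t\le m}x_t^TW_tx_t\ge\sum_{t\le m}\big(\operatorname{tr}F(C_t)-\operatorname{tr}F(C_{t-1})\big)\ge\operatorname{tr}(\Pi C_m)-3\ell\theta .$$
So the first terms of (1) sum to at most $3\ell\theta+\sigma$, where $\sigma=\sum_{t\le m}\sigma_t$.

For the second term and $t\le m/2$, condition on the past. Then $x_t$ is uniform among the remaining $m-t+1$ vectors, so the mean of $x_t^T\bar W_t\Pi^\perp x_t$ is
$$\frac{\operatorname{tr}(W_{t-1}\Pi^\perp C_m)-\operatorname{tr}(\Pi^\perp C_{t-1}W_{t-1})}{m-t+1}\le\frac{2\ell\theta}m .$$
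Here we used $0\preceq\Pi^\perp C_m\preceq\theta I$, $\operatorname{tr}W_{t-1}\le\ell$ and $C_{t-1}W_{t-1}\succeq0$.

For $t>m/2$, condition instead on the set of the first $t$ vectors. This fixes $W_t$, and $x_t$ is uniform in the set. The mean is
$$\operatorname{tr}(\Pi^\perp C_tW_t\Pi^\perp)/t\le2\ell\theta/m,$$
because $C_tW_t$ has rank at most $\ell$ and $0\preceq C_tW_t\preceq C_m$.

Thus the left sides of (1) sum to at most $7\ell\theta+\mathbb E\sigma$ in expectation. By Lemma 7, $\sum_t\|\hat x_t-\bar W_tx_t\|_2^2\le\sigma$. The expected filter error is therefore at most $14\ell\theta+4\mathbb E\sigma$, and Lemma 7 bounds $\sigma$. □

It remains to bound $\Gamma$. The next lemma is deterministic, and its bound does not depend on the large eigenvalues. The first step of its proof is the excess risk identity used by Reiß and Wahl [12].

**Lemma 9.** *Suppose $\tau<n$. Let $A$ be symmetric and satisfy*
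$$\pm(A-C_\tau)\preceq M:=\alpha C_\tau+bI+N,$$
*where $0\le\alpha\le1/2$, $b\ge0$ and $N\succeq0$. Then*
$$\operatorname{tr}\big((\Pi_*-\Pi)A\big)\le-s\theta+6\ell(\alpha\theta+b)+3\operatorname{tr}N .$$

*Proof.* By interlacing, $\lambda_\ell(C_\tau)\ge\lambda_{\ell+1}(C_{\tau+1})\ge\theta>\lambda_{\ell+1}(C_\tau)$.

Let $\Delta=\Pi_*-\Pi$. Then $\operatorname{tr}\Delta=-s$, $\Delta^2\preceq I$ and $\operatorname{rank}\Delta\le2\ell$. Also $\Pi\Delta\Pi=-\Pi\Delta^2\Pi$ and $\Pi^\perp\Delta\Pi^\perp=\Pi^\perp\Delta^2\Pi^\perp$. Hence
$$\operatorname{tr}(\Delta C_\tau)=-s\theta-\kappa,\qquad\text{where }\kappa=\operatorname{tr}(\Delta^2|C_\tau-\theta I|)\ge0. \tag{2}$$

Let $D=A-C_\tau$, and let $P$ project onto the range of $\Delta$. By polarization, $2u^TDv\le u^TMu+v^TMv$ for all vectors $u,v$. The identity $\Delta=\Delta\Pi^\perp+\Pi^\perp\Delta-\Delta^2$ now gives
$$\operatorname{tr}(\Delta D)=2\operatorname{tr}(P\Pi^\perp D\Delta)-\operatorname{tr}(\Delta D\Delta)\le\operatorname{tr}(P\Pi^\perp M\Pi^\perp P)+2\operatorname{tr}(\Delta^2M).$$
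The first trace on the right is at most $2\ell(\alpha\theta+b)+\operatorname{tr}N$. Since $C_\tau\preceq|C_\tau-\theta I|+\theta I$, the second is at most $\alpha\kappa+2\ell(\alpha\theta+b)+\operatorname{tr}N$. Add (2) and use $2\alpha\le1$. □

To generate the random order, give the vectors $v_1,\dots,v_n$ independent uniform arrival times $T_i\in[0,1]$. Let
$$D(r)=\sum_i\big(\mathbf 1[T_i\le r]-r\big)v_iv_i^T .$$
We use the following inequality of Tropp [13, Lemma 3.4]. For independent bounded random symmetric matrices $A_i$,
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iA_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{A_i}\Big). \tag{3}$$
We remove the dependence on $d$ by the device of Hsu, Kakade and Zhang [14].

**Lemma 10.** *Let $p>0$, $0<\eta\le1$ and $u\ge1$. Define $h(A)=\operatorname{tr}(A-2\eta pC_n-(2u/\eta)I)_+$. For either sign,*
$$\mathbb E\sup_{0\le r\le\min\{p,1\}}h(\pm D(r))\le8\eta pne^{-u}.$$

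*Proof.* The function $h$ is convex and nonnegative. Let $S(r)=\sum_i\chi_i\mathbf 1[T_i\le r]v_iv_i^T$, where the $\chi_i$ are independent random signs. Symmetrization gives
$$\mathbb E\sup_rh(\pm D(r))\le\mathbb E\sup_rh(2S(r))\le2\,\mathbb Eh(2S(p)).$$
The second step is Lévy's reflection argument. Fix the arrival times, and reverse all signs after $h(2S(r))$ first exceeds a given level. By convexity, at least one of the two endpoints exceeds that level.

Let $V=\eta S(p)-\eta^2pC_n$. We have
$$\log\mathbb E\exp\big(\eta\chi_i\mathbf 1[T_i\le p]v_iv_i^T\big)\preceq p\big(\cosh(\eta v_iv_i^T)-I\big)\preceq p\eta^2v_iv_i^T .$$
So (3) gives $\mathbb E\operatorname{tr}e^V\le d$, and therefore
$$\mathbb E\operatorname{tr}(e^V-I-V)\le-\mathbb E\operatorname{tr}V\le\eta^2pn .$$
For $z\ge u$ we have $e^z-1-z\ge e^z/4$ and $z-u\le e^{z-u-1}$. Hence $(z-u)_+\le2e^{-u}(e^z-1-z)$ for every real $z$. It follows that
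$$\mathbb Eh(2S(p))=(2/\eta)\,\mathbb E\operatorname{tr}(V-uI)_+\le4\eta pne^{-u}.\qquad\square$$

**Lemma 11.** *If $\theta=u/\eta^2$ with $u\ge1$ and $0<\eta\le1/16$, then*
$$\mathbb E\,\Gamma_+\le8n(72\eta-s/\ell)_++O(n\eta2^{-u}).$$

*Proof.* If $\tau=n$ then $\Gamma\le0$, so consider the event $\tau<n$. On this event $\tau\ge\operatorname{tr}C_\tau\ge\ell\theta$. Let $r$ be the arrival time of $x_\tau$, and let $p_j=2^j\ell\theta/(8n)$.

If $r\le p_0$, then at least $\ell\theta$ vectors arrive by time $p_0$. By the Chernoff bound, this has probability at most $(e/8)^{\ell\theta}\le e^{-\theta}\le\eta^2e^{-u}$. Since $\Gamma\le n$, this case contributes $O(n\eta2^{-u})$.

For $j\ge1$, apply Lemma 10 with $p_j$ and $u_j=\max\{u,j\}$. Let $\Xi_j$ be the sum of the two suprema, so that $\mathbb E\Xi_j\le16\eta p_jne^{-u_j}$. Suppose $p_{j-1}<r\le p_j$, and let $A=rC_n$. Then $D(r)=C_\tau-A$ and $p_jC_n\preceq2A$. Hence
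$$\pm(A-C_\tau)\preceq4\eta A+(2u_j/\eta)I+N$$
for some $N\succeq0$ with $\operatorname{tr}N\le\Xi_j$. In particular, $A\preceq2C_\tau+(4u_j/\eta)I+2N$. Substituting this on the right gives
$$\pm(A-C_\tau)\preceq8\eta C_\tau+(4u_j/\eta)I+2N .$$
Lemma 9 yields $r\Gamma\le\ell\theta(72\eta u_j/u-s/\ell)+6\Xi_j$. Since $r>p_j/2$,
$$\Gamma_+\le16n2^{-j}(72\eta u_j/u-s/\ell)_++12\,\Xi_j/p_j .$$
Now $u_j/u\le1+(j-u)_+$ and $2^{-j}(j-u)_+\le2^{-u}$. So the first term is at most $8n(72\eta-s/\ell)_++O(n\eta2^{-u})$ for every $j\ge1$. We bound the second term by its sum over all $j$, whose expectation is at most
$$192\eta n(u+2)e^{-u}=O(n\eta2^{-u}).\qquad\square$$

*Proof of Theorem 1.* Take $\eta=\varepsilon/144$ and $u=L$. Lemmas 2, 6, 8 and 11 give
$$\mathbb E(\mathrm{ALG}-\mathrm{OPT}_k)_+=O\big(\ell\theta+\ell\ln(1+n/\ell)+n\varepsilon2^{-L}+n(\varepsilon/2-s/\ell)_+\big).$$
The first three terms are $O(kL/\varepsilon^2)$, because $\ln(1+n/\ell)\le L+3\ln(1/\varepsilon)$ and $n\varepsilon2^{-L}=k/(2\varepsilon^2)$. If $\varepsilon=s/k$, the last term vanishes since $\ell\le2k$. Otherwise $\varepsilon=(k/n)^{1/3}$, and the last term is at most $n\varepsilon=k/\varepsilon^2$. □

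## 4 Matching lower bounds

In this section $\Phi$ may be any $d\times\ell$ matrix. This can only decrease ALG.

**Theorem 12.** *There are absolute constants $c,c_0>0$ with the following property. Let $k\le\ell\le2k$ and $n\ge c_0k$. For every randomized online algorithm with target dimension $\ell$, there is a distribution on $\{0,e_1,\dots,e_n\}\subset\mathbb R^n$ such that, on $n$ i.i.d. samples,*
$$\mathbb E[\mathrm{ALG}-\mathrm{OPT}_k]\ge c\,kL/\varepsilon^2 .$$

For small $\varepsilon$ we hide $k$ slightly more frequent coordinates among many others. The algorithm recognizes them too late to record their early occurrences (Lemma 14). For constant $\varepsilon$ we use equally frequent coordinates, some of which become popular by chance (Lemma 15). Neither construction depends on the algorithm, so we may fix its random bits.

**Observation 13.** Let $P_t=X_tY_t^\dagger Y_tX_t^T$. Then $0\preceq P_t\preceq C_t$ and $\operatorname{rank}P_t\le\ell$. Also
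$$\mathrm{ALG}-\mathrm{OPT}_k=\sum_{i\le k}\lambda_i(C_n)-\operatorname{tr}P_n .$$
For every vector $v$, the quantity $v^T(C_t-P_t)v=\min_a\sum_{i\le t}(v^Tx_i-a^Ty_i)^2$ is nondecreasing in $t$. Hence $P_t\preceq P_m+C_t-C_m$ whenever $m\le t$.

**Lemma 14.** *There is an absolute constant $\varepsilon_0>0$ such that Theorem 12 holds when $\varepsilon\le\varepsilon_0$.*

*Proof.* Let $\rho=n\varepsilon^3/k\ge1$. For a large absolute constant $a\ge256$, set
$$r=\lceil e^{64}\sqrt\rho\,\rceil,\qquad\delta=a\varepsilon,\qquad N=\frac{\ln r}{4\delta^3},\qquad q=\frac Nn .$$
Take $\varepsilon_0=1/(1024a)$, so that $\delta\le1/1024$.

Form $k$ groups of $r$ coordinates. Choose one coordinate uniformly and independently from each group, and call the resulting set $H$. A sample equals $e_i$ with probability $(1+\delta)q$ for $i\in H$, and with probability $q$ for each other coordinate in the groups. Otherwise it equals $0$. The nonzero samples have total probability at most $2krq=r\ln r/(2a^3\rho)$, which is at most one for large $a$. As $N\ge1$, this also shows $kr\le n$.

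Let $m=\lfloor\delta n/8\rfloor$, $M=mq$ and $\mu=(1+\delta/2)N$. Then $\delta N/16\le M\le\delta N/8$, so
$$\frac1{\delta^2}\le\frac{\ln r}{64\delta^2}\le M\le\frac{\ln r}{32\delta^2}.$$
Let $m_i$ and $n_i$ count the occurrences of $e_i$ by times $m$ and $n$. The rows of $X_m$ are orthogonal. By Bessel's inequality, $(P_m)_{ii}=m_i\omega_i$ for numbers $\omega_i\in[0,1]$ with $\sum_i\omega_i\le\ell$. These numbers depend only on $X_m$.

Let $\Pi_H$ project onto the coordinates in $H$. Then $P_m\preceq2\Pi_HP_m\Pi_H+2\Pi_H^\perp C_m\Pi_H^\perp$. By Observation 13,
$$P_n\preceq2\Pi_HP_m\Pi_H+\operatorname{diag}(z),\qquad z_i=\begin{cases}n_i-m_i&i\in H,\\ n_i+m_i&i\notin H.\end{cases}$$
Since $P_n$ has rank at most $\ell$,
$$\operatorname{tr}P_n\le2\sum_{i\in H}m_i\omega_i+\ell\mu+\sum_i(z_i-\mu)_+ .$$
The top $k$ eigenvalues of $C_n$ sum to at least $\sum_{i\in H}n_i$. Therefore
$$\mathrm{ALG}-\mathrm{OPT}_k\ge\sum_{i\in H}m_i(1-2\omega_i)-s\mu-\sum_{i\in H}(\mu-z_i)_+-\sum_{i\notin H}(z_i-\mu)_+. \tag{4}$$
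We bound the four terms in order.

*First term.* Let $h$ be the chosen coordinate of a group $g$. Changing $h$ changes the law of one sample by Kullback–Leibler divergence $q\delta\ln(1+\delta)\le q\delta^2$. So the mutual information between $h$ and $X_m$ is at most $M\delta^2$.

Apply the Donsker–Varadhan inequality $\mathbb E_{\nu}\phi\le\mathrm{KL}(\nu\|\nu')+\ln\mathbb E_{\nu'}e^\phi$. Here $\nu$ is the joint law of $(h,X_m)$, $\nu'$ is the product of its marginals, and $\phi=\omega_h\ln r$. Since $r^\omega\le1+r\omega$ on $[0,1]$,
$$(\ln r)\,\mathbb E\omega_h\le M\delta^2+\mathbb E\sum_{i\in g}\omega_i .$$
Summing over the groups gives
$$\mathbb E\sum_{i\in H}\omega_i\le\frac{kM\delta^2+2k}{\ln r}\le\frac k{16}.$$
For $i\in H$, the count $m_i$ has mean $M'=(1+\delta)M$. We have $m_i\omega_i\le M'\omega_i+(m_i-M')_+$ and $\mathbb E(m_i-M')_+\le\sqrt{M'}/2$. So the first term has expectation at least $k(7M'/8-\sqrt{M'})\ge kM/2$.

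*Second term.* We have $s\mu\le2\varepsilon kN\le32kM/a\le kM/8$.

*Third term.* For $i\in H$, the mean of $z_i$ is $(1+\delta)(N-M)\ge\mu$ and its variance is at most $2N$. The expected sum is at most $k\sqrt{2N}\le6\sqrt\delta\,kM$.

*Fourth term.* For $i\notin H$ and $\beta=\delta/8$,
$$\ln\mathbb Ee^{\beta z_i}\le M(e^{2\beta}-1)+(N-M)(e^\beta-1)\le\beta(N+M)+2\beta^2N .$$
Hence
$$\mathbb E(z_i-\mu)_+\le\beta^{-1}\mathbb Ee^{\beta(z_i-\mu)}\le\frac8\delta e^{-\delta^2N/64}\le\frac{8}{\delta r}.$$
The expected sum is at most $8k/\delta\le8\delta kM$.

By (4), the expected regret is at least $kM(1/2-1/8-6\sqrt\delta-8\delta)\ge kM/8$. This is $\Omega(kL/\varepsilon^2)$, and some fixed $H$ attains at least the average. □

The last lemma allows $\ell>2k$.

**Lemma 15.** *Let $A=\lceil\ell/k\rceil$ and $r=\lfloor\sqrt{n/k}\rfloor$, and suppose $\ln r\ge17A\ln(16A)$. There is a distribution on $\{0,e_1,\dots,e_n\}$ for which every online algorithm with target dimension $\ell$ satisfies*
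$$\mathbb E[\mathrm{ALG}-\mathrm{OPT}_k]\ge\frac{k\ln r}{9\ln(16A)} .$$

*Proof.* Let $N=\lfloor\ln r/(17A\ln(16A))\rfloor\ge1$ and $q=N/n$. A sample equals each of $e_1,\dots,e_{kr}$ with probability $q$, and equals $0$ otherwise. This is a distribution because $N\le r$.

We first bound $\operatorname{tr}P_n$. Let $\psi(P)=\operatorname{tr}(P-2I)_+$. Split $x_t=a+b$, with $a$ in the range of $P_{t-1}$ and $b$ orthogonal to it. By Observation 13,
$$P_t\preceq(P_{t-1}+2aa^T)+2bb^T .$$
The two summands have orthogonal ranges, and the second has norm at most 2. So $\psi(P_t)\le\psi(P_{t-1})+2\|a\|_2^2$. The range of $P_{t-1}$ is independent of $x_t$, which gives $\mathbb E\|a\|_2^2\le q\ell$. Consequently
$$\mathbb E\operatorname{tr}P_n\le2\ell+\mathbb E\psi(P_n)\le2\ell(1+N)\le4AkN .$$

Next let $j=16AN$. A given coordinate occurs exactly $j$ times with probability at least
$$(N/j)^je^{-2N}\ge e^{-17AN\ln(16A)}\ge1/r .$$
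For multinomial counts, the probability that several counts are all below a threshold is at most the product of the individual probabilities [15]. So any group of $r$ coordinates contains a count of at least $j$ with probability at least $1/2$. Using $k$ disjoint groups,
$$\mathbb E\sum_{i\le k}\lambda_i(C_n)\ge8AkN .$$
The expected regret is at least $4AkN$, which implies the claim. □

*Proof of Theorem 12.* If $\varepsilon\le\varepsilon_0$, apply Lemma 14. Otherwise $kL/\varepsilon^2=O(k\log(2n/k))$, and for large enough $c_0$ Lemma 15 applies with $A\le2$. □
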